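# Sharp Envy-Freeness Thresholds for Dynamic Fair Division with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of $T$ indivisible items to $n$ agents with additive values, where an agent reports only how a new item ranks against items she has already received. Benadè, Halpern, and Psomas showed that such reports eventually suffice for envy-freeness, even if each agent remembers a single item. We determine how many items are needed as $n\to\infty$, for independent values whose densities are bounded above and below on an interval. With unbounded memory, the threshold is $(1+o(1))\,n\ln n/\ln\ln\ln n$. With a memory of one item, it is $(2+o(1))\,n\ln n/\ln\ln\ln n$. Below the relevant threshold, every algorithm fails with high probability, even if it knows the distributions and the horizon. Above it, algorithms that know neither are, with high probability, envy-free at all times and nearly welfare-maximizing. Three remembered items give the same threshold as unbounded memory. If agents may instead compare with items they did not receive, $O(n\ln n/\ln\ln n)$ items suffice.

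**Keywords:** online allocation • envy-freeness • ordinal information • lower bounds

## 1. Introduction

A food rescue service must assign each donation as it arrives. Its recipients can seldom put a number on a donation, but they can say whether it is better than one they received before. Benadè et al. (2025) model this situation with $n$ additive agents, random item values, and an algorithm that sees only comparisons. Their algorithms, one with unbounded memory and one with a single remembered item per agent, are envy-free with probability tending to one as $T$ grows.

These guarantees treat $n$ as a constant, and the authors ask what can be achieved on a limited horizon. Their analysis was not designed for this question. With unbounded memory, it weighs an error term of order $nT^{15/16}$ against an envy margin of order $T/n$, so it takes effect only around $T=n^{32}$. In contrast, an offline algorithm needs only $O(n\ln n/\ln\ln n)$ items (Manurangsi and Suksompong 2021). How soon can comparisons deliver envy-freeness, and how much later if agents remember only one item?

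### 1.1. Our Contribution

We answer both questions, including the leading constants. Values are independent, possibly nonidentical across agents, with densities bounded above and below on an interval. Agents compare new items with their own earlier items. Let $\ell=\ln n/\ln\ln\ln n$ and fix $\varepsilon\in(0,1)$.

We first consider unbounded memory. If $1\le T\le(1-\varepsilon)n\ell$, every algorithm is envy-free with probability $o(1)$ (Theorem 1). No efficiency requirement is imposed, and bundle sizes are unrestricted. A matching algorithm uses three remembered items per agent. With high probability, it is envy-free and $(1-o(1))$-welfare-maximizing at all times $T\ge(1+\varepsilon)n\ell$ (Theorem 2).

We then show that a memory of one item doubles the threshold. The lower bound extends to $T\le(2-\varepsilon)n\ell$ (Theorem 3). It is matched by a simple algorithm with no parameters and no sampling phases (Theorem 4).

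Finally, we identify the source of the triple logarithm. If an agent may remember one item that she did not receive, then $(2+\varepsilon)n\ln n/\ln\ln n$ items suffice (Theorem 5).

Informally, the thresholds arise as follows. An agent can recognize an excellent item only after she has been given a very good one. Under any algorithm, some agents climb slowly and collect roughly $\ln n/\ln\ln n$ mediocre items on the way. Such an agent prefers a given random bundle of $c\ell$ items to her own bundle of that size with probability about $n^{-c}$. For $c<1$, each bundle attracts too many agents. For $c>2$, no pair of agents is in danger. In between, the algorithm must find the dangerous pairs and repair them. A single remembered item does not allow it to find them.

### 1.2. Related Work

The model is due to Benadè et al. (2025). Their formal definition permits comparisons with any earlier items, while both of their algorithms use only items that the agent received. Our lower bounds concern the latter kind of algorithm, and Theorem 5 shows that this restriction is necessary.

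The number of random items needed for envy-freeness was first studied by Dickerson et al. (2014). They showed that welfare maximization, which is online but uses cardinal values, succeeds with $O(n\ln n)$ items. Bai and Gölz (2022) treat nonidentical agents. For i.i.d. values with bounded densities, Manurangsi and Suksompong (2020) showed that envy-free allocations are likely to exist when $T\ge2n$ is a multiple of $n$, but can fail to exist for other $T$ of order $n\ln n/\ln\ln n$. They later matched this order with offline round robin (Manurangsi and Suksompong 2021). Our lower bounds are larger by an unbounded factor and also hold at multiples of $n$.

In online settings with cardinal information, Halpern et al. (2025) bound the maximum envy under i.i.d. values. Kale et al. (2025) obtain approximate envy-freeness with $\Omega(n\ln n)$ items while sampling few agents per item. We know of no earlier bound on the horizon that captures the cost of comparisons.

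We borrow two ideas from Manurangsi and Suksompong (2020). One is to certify envy by a bundle whose items all lie near the top of another agent's distribution. The other is to withhold from an agent items that a rival likes too much. Our potential function is built from the moment generating function of the Dickman distribution, the classical law of a sum of uniform records (see Penrose and Wade 2004).

## 2. Preliminaries

Items $1,2,\dots$ arrive one at a time, and each must be given to an agent immediately and irrevocably. Agent $i$ has value $v_{i,t}\sim D_i$ for item $t$, and all values are independent. Each $D_i$ is supported on an interval $[a_i,1]\subseteq[0,1]$, on which its density lies between fixed constants $0<p\le q$. Placing the right endpoint at 1 is only a normalization as far as envy is concerned, because each agent's values can be rescaled.

Let $F_i$ be the distribution function of $D_i$. The *deficit* of item $t$ for agent $i$ is $X_{i,t}=1-F_i(v_{i,t})$. Deficits are i.i.d. uniform on $[0,1]$, and smaller is better. Writing $v_i(S)$ and $X_i(S)$ for sums over a set $S$, the density bounds give

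$$|S|-X_i(S)/p\;\le\; v_i(S)\;\le\;|S|-X_i(S)/q. \tag{1}$$

Throughout,

$$L=\ln n,\qquad L_2=\ln L,\qquad L_3=\ln L_2,\qquad \ell=L/L_3,\qquad \Delta=L/L_2.$$

All asymptotics are as $n\to\infty$ with $p,q,\varepsilon$ fixed, and inequalities are asserted for large $n$. *With high probability* means with probability $1-o(1)$.

### 2.1. Ordinal Information

Agent $i$ has a bundle $A_i$ and a *memory* $M_i\subseteq A_i$. When item $t$ arrives, every agent reports her ranking of $M_i\cup\{t\}$. The algorithm then allocates $t$, may store $t$ in the recipient's memory, and may delete items from any memory. Deleted or unstored items cannot be recalled.

With *memory $m$* we require $|M_i|\le m$. With *unbounded memory*, $M_i=A_i$. The algorithm may randomize and may keep all past reports.

### 2.2. Transcripts

The deficits of the items in $M_i$ cut $[0,1]$ into intervals. Agent $i$'s report identifies the interval containing $X_{i,t}$, which we call the *cell* $I_{i,t}$. The *transcript* of a run consists of the algorithm's coins and decisions, all cells, and the deficit of each item for its recipient.

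The decisions about item $t$ depend on its deficits only through the cells. Later reports do not depend further on $X_{i,t}$ unless $i$ receives $t$. Induction on $t$ therefore gives two facts.

- **(T1)** Given the transcript up to and including the decisions about $t$, the recipient's deficit for $t$ is uniform on its cell.
- **(T2)** Given the entire transcript, the deficits $X_{i,t}$ with $t\notin A_i$ are independent and uniform on their cells.

By (T1), we may generate the recipient's deficit in a cell $[a,b]$ as $a+U(b-a)$. Here $U$ is any previously unread member of a supply of independent uniform variables, chosen on the basis of the transcript so far.

### 2.3. Fairness and Efficiency Notions

An allocation is *envy-free* if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. Its *welfare* is $\sum_i v_i(A_i)$, which never exceeds $T$.

Our algorithms work in *rounds* of $n$ items, giving each agent one item per round. Let $Y_{ij}(r)$ be agent $i$'s total deficit for the first $r$ items of agent $j$. At time $T$, with $r=\lfloor T/n\rfloor$, (1) gives $v_i(A_i)\ge r-Y_{ii}(r)/p$ and $v_i(A_j)\le r+1-Y_{ij}(r)/q$. Hence the allocation is envy-free if

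$$Y_{ij}(r)/q\;\ge\;1+Y_{ii}(r)/p\qquad\text{for all }i\ne j. \tag{2}$$

Moreover, if $r\to\infty$ and $\max_iY_{ii}(r)=o(r)$, its welfare is $(1-o(1))T$.

We use the Chernoff and Hoeffding bounds, as well as Ville's inequality: a nonnegative supermartingale starting at $z$ ever reaches $ze^{y}$ with probability at most $e^{-y}$.

## 3. Random Instances and Queue-Based Algorithms

This section collects tools shared by both memory models. The first two lemmas serve the lower bounds, and the other three serve the algorithms.

### 3.1. Random Instances

Agent $i$ *$z$-admires* a set $S$ if $X_{i,t}\le z$ for all $t\in S$. We use two levels, $\zeta=1/L_3$ and $\eta=1/L_2$. For $k\le3\ell$,

$$\zeta^k\ge n^{-o(1)}\qquad\text{and}\qquad\eta^k=n^{-k/\ell}.$$

**Lemma 1.** *Let $T\le2n\ell$. With high probability, the following hold for all $1\le k\le3\ell$.*

*(a) Every set of $k$ items is $\zeta$-admired by at least $\sqrt n$ agents.*

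*(b) Let $z\in\{\zeta,\eta\}$ and $sz^k\ge L^3$. For all distinct agents $i_1,\dots,i_s$ and disjoint $k$-item sets $S_1,\dots,S_s$, there are at least $s^2z^k/4$ ordered pairs $u\ne u'$ such that $i_u$ $z$-admires $S_{u'}$.*

*Proof.* Note that $nT^k\le e^{L^2}$. In (a), the number of admirers of a fixed set is binomial with mean $n^{1-o(1)}$. It is below $\sqrt n$ with probability $\exp(-n^{1-o(1)})$, and a union bound applies.

In (b), fix the agents and the sets. Different pairs involve different deficits, so the count is binomial with mean $s(s-1)z^k\ge s^2z^k/2$. It is below $s^2z^k/4$ with probability at most $\exp(-s^2z^k/16)\le\exp(-sL^3/16)$. There are at most $(nT^k)^s\le e^{sL^2}$ choices of agents and sets. Summing over these choices and over $s,k,z$ gives $o(1)$. □

An algorithm might try to compensate unlucky agents with extra items. The next lemma limits this option.

**Lemma 2.** *Fix $\delta\in(0,1/2)$ and let $1\le T\le2n\ell$. If all values are positive and the conclusions of Lemma 1 hold, then every envy-free allocation has $1\le|A_i|\le T/n+\delta\ell$ for all $i$.*

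*Proof.* An agent with an empty bundle would be envious. Suppose some bundle contains a set of $k=\lceil T/n+\delta\ell\rceil\le3\ell$ items, and let $\rho=1-\zeta/p$. By (1) and envy-freeness, an agent $i$ who $\zeta$-admires a $k'$-item subset of any bundle has $|A_i|\ge v_i(A_i)\ge\rho k'$.

By Lemma 1(a), at least $s=\lceil\sqrt n\rceil$ agents therefore hold at least $\lceil\rho k\rceil$ items each. Choose a subset of exactly this size from $s$ of their bundles. By Lemma 1(b), among any $s$ agents, one $\zeta$-admires one of these subsets. Thus at least $n-s$ agents hold at least $\rho^2k$ items each. It follows that $T\ge(n-s)\rho^2k=nk-o(n\ell)$, contradicting $nk\ge T+\delta n\ell$. □

### 3.2. Queue-Based Algorithms

In a *queue round*, the agents are lined up and each is assigned an acceptance rule based on the reports. Every item is offered down the queue and goes to the first agent who accepts it. If nobody accepts, it is *forced* on the last agent in the queue. The recipient then leaves the queue. Unless stated otherwise, the order is uniformly random and is drawn afresh in each round.

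**Lemma 3.** *Suppose that agent $i$ accepts exactly when her deficit lies in an interval $J$ of length $w$, fixed before the round, and that no other agent's rule uses her reports. Suppose also that her position, counted from the back, is uniform on $\{1,\dots,n'\}$ with $n'\ge n/2$. Then, given the earlier rounds, she is forced with probability at most $2/(nw)$. Conditioned on not being forced, her new item's deficit is uniform on $J$.*

*Proof.* Whether an item reaches her is independent of her deficit for it. The deficits of the items offered to her are therefore fresh uniform variables, which proves the second claim. Agents behind her are served only by items that she declines. So from position $b$ she is forced only after declining $b$ offers. The probability of this is at most $\frac1{n'}\sum_{b\ge1}(1-w)^b\le 2/(nw)$. □

In a *climbing round*, each agent uses one memory slot. Her *threshold* $\theta$ is the deficit of the item in the slot, or 1 if the slot is empty. She accepts an item if its deficit is below $\theta$. An accepted item replaces the contents of the slot, and a forced item leaves the slot empty.

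The *cost* of a received item is its deficit if it was accepted, and 1 if it was forced. Total cost bounds both the total deficit and the number of forced items.

**Lemma 4.** *Consider an agent whose slot starts empty and is updated as above. Suppose that in each round, given the past,*

*(i) she is forced with probability at most $4/(n\theta)$, and*

*(ii) conditioned on not being forced, her new deficit is uniform on $[0,\theta]$.*

*Then, with probability at least $1-n^{-2}$, her cost $C_r$ in the first $r$ rounds satisfies $C_r\le6\Delta+r/\sqrt L$ for all $r$.*

*Proof.* Let $\lambda=L_2/2$, so that $e^\lambda=\sqrt L$, and let $\alpha=3/\sqrt L$. Define

$$g(\theta)=\exp\int_0^\theta\frac{e^{\lambda x}-1}{x}\,dx,\qquad\Phi(\theta)=\theta^{-\alpha}g(\theta).$$

By convexity, the integrand is at most $e^\lambda$ on $(0,1]$. Thus $1\le g\le e^{\sqrt L}$ and $\Phi\ge1$. Also,

$$\big(x^{1-\alpha}g(x)\big)'=(e^{\lambda x}-\alpha)\Phi(x)\ge(1-\alpha)e^{\lambda x}\Phi(x).$$

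Integrating gives

$$\frac1\theta\int_0^\theta e^{\lambda x}\Phi(x)\,dx\le\frac{\Phi(\theta)}{1-\alpha}. \tag{3}$$

Consider a round with initial threshold $\theta$, cost $c$, and final threshold $\theta'$. By (ii), the contribution of accepted items to $\mathbb E[e^{\lambda c}\Phi(\theta')]$ is bounded by (3). By (i), the probability of being forced is at most

$$\min\{1,4/(n\theta)\}\le\big(4/(n\theta)\big)^\alpha\le4e^{-3\sqrt L}\,\Phi(\theta).$$

In that case $e^{\lambda c}\Phi(\theta')=e^\lambda g(1)\le\sqrt L\,e^{\sqrt L}$. Altogether,

$$\mathbb E[e^{\lambda c}\Phi(\theta')]\le\Big(\frac1{1-\alpha}+4\sqrt L\,e^{-2\sqrt L}\Big)\Phi(\theta)\le e^{2\alpha}\Phi(\theta).$$

Let $\theta_r$ be the threshold after $r$ rounds. Then $e^{\lambda C_r-2\alpha r}\Phi(\theta_r)$ is a supermartingale with initial value at most $e^{\sqrt L}$. By Ville's inequality, with probability at least $1-n^{-2}$ we have $\lambda C_r\le2L+\sqrt L+6r/\sqrt L$ for all $r$. Dividing by $\lambda$ gives the claim. □

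By Lemma 3, climbing rounds satisfy (i) and (ii). It remains to control how an agent sees the other bundles.

**Lemma 5.** *Consider a sequence of queue rounds in which each agent $i$ accepts exactly the deficits below a threshold $\theta_i$ determined before the round.*

*(a) Given the past and given that item $t$ goes to $j$, the deficits $X_{i,t}$, $i\ne j$, are independent, and each is stochastically at least a uniform variable on $[0,1]$.*

*(b) Fix $i\ne j$, $\mu\ge1$, and $y>0$. Let $Z_r$ be $i$'s total deficit for the items that $j$ receives in the first $r$ of these rounds. With probability at least $1-e^{-y}$, we have $Z_r\ge(r\ln\mu-y)/\mu$ for all $r$.*

*Proof.* Item $t$ goes to $j$ exactly when all agents ahead of $j$ decline it and $j$ accepts it or is last. This is a product event. It leaves $X_{i,t}$ uniform on $[\theta_i,1]$ if $i$ is ahead of $j$, and uniform on $[0,1]$ otherwise. This proves (a).

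By (a), the conditional expectation of $e^{-\mu X_{i,t}}$ is at most $1/\mu$. Hence $\mu^re^{-\mu Z_r}$ is a supermartingale, and Ville's inequality gives (b). □

## 4. Unbounded Memory

We begin with the lower bound.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $1\le T\le(1-\varepsilon)n\ell$. In the model of Section 2, every algorithm is envy-free at time $T$ with probability $o(1)$. This holds even with unbounded memory and with knowledge of $T$ and $D_1,\dots,D_n$.*

Let $d=\lfloor\Delta/\sqrt{L_3}\rfloor$. Call an agent *slow* if each of her first $d$ items (all of her items, if she has fewer) has deficit at least $3/4$ for her.

**Lemma 6.** *(a) Under any algorithm, with high probability at least $n^{1-o(1)}$ agents are slow.*

*(b) If a slow agent $i$ $\eta$-admires $A_j$ and $1\le|A_i|=|A_j|\le3\ell$, then $i$ envies $j$.*

*Proof.* (a) Generate the deficits of agent $i$'s first $d$ items from uniform variables $U_{i,1},\dots,U_{i,d}$, as in Section 2.2. Let $\mathcal E_i$ be the event that all of these variables are at least $1-1/(4d)$. These events are independent across agents, and

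$$\Pr[\mathcal E_i]=(4d)^{-d}=\exp\big(-O(L/\sqrt{L_3})\big)=n^{-o(1)}.$$

With high probability, $n^{1-o(1)}$ of them occur.

A deficit generated in the cell $[a,b]$ is at least $Ub$. Here $b$ is either 1 or the deficit of one of the agent's earlier items. On $\mathcal E_i$, induction shows that her $k$th item has deficit at least $(1-1/(4d))^k\ge3/4$ for all $k\le d$. So she is slow.

(b) Let $k$ be the common size. By (1),

$$v_i(A_j)-v_i(A_i)\ge\frac{3\min\{k,d\}}{4q}-\frac{k\eta}{p}.$$

For $k\le d$, this is positive because $\eta\to0$. For $k>d$, it is positive because $k\eta\le3\Delta/L_3=o(d)$. □

*Proof of Theorem 1.* With high probability, all values are positive and the conclusions of Lemmas 1 and 6(a) hold. Suppose that the allocation is also envy-free. By Lemma 2, all bundle sizes lie in $[1,(1-\varepsilon/2)\ell]$. By the pigeonhole principle, some $s=\lceil n^{1-\varepsilon/8}\rceil$ slow agents have the same bundle size $k$. We have

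$$s\eta^k\ge n^{1-\varepsilon/8}\,n^{-(1-\varepsilon/2)}\ge L^3.$$

Apply Lemma 1(b) to these agents and their bundles. One of them $\eta$-admires the bundle of another, and by Lemma 6(b) she is envious. This is a contradiction. □

The bound is attained with three memory slots.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. In the model of Section 2, Algorithm 1 uses memory three and needs neither the horizon nor the distributions. With high probability, simultaneously for all $T\ge(1+\varepsilon)n\ell$, it is envy-free and has welfare $(1-o(1))T$.*

The parameters are

$$\gamma=\frac{L_3^3}{L_2},\quad k_0=\lceil2\Delta\rceil,\quad r_1=\lceil(1+\varepsilon/2)\ell\rceil,\quad h=\Big\lceil\frac L{L_3^2}\Big\rceil,\quad B=\lceil6/\varepsilon\rceil.$$

They satisfy $\Delta=o(h)$, $h=o(\ell)$, and $h\gamma\ge L_3\Delta$.

The algorithm first gives every agent a *probe*, an item whose deficit is of order $\gamma$. An item is *poor for $i$* if she ranks it below her probe. The aim is that every other agent's bundle contain $h$ items that are poor for $i$.

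**Algorithm 1 (Search, Watch, Repair).**

1. *Search phase.* Each agent has a bracket, initially $(0,1)$. Endpoints other than 0 and 1 are represented by stored items. Repeat the following two rounds $k_0+1$ times.
   - Run a queue round. An agent without a probe accepts items inside her bracket, and stores an accepted item as her *candidate*. An agent with a probe accepts everything and stores nothing new.
   - Give out $n$ items in a fixed order. For each agent with a candidate, let $\hat x$ be the fraction of these items that she prefers to it. If $\hat x<2\gamma$, the candidate replaces the left endpoint. If $\hat x>5\gamma$, it replaces the right endpoint. Otherwise, it becomes her probe and the endpoints are deleted.
2. *Watch phase.* Run $r_1$ climbing rounds, using an initially empty slot next to the probe. An ordered pair $(i,j)$, $i\ne j$, is *unsettled* if fewer than $h$ of the items that $j$ receives in this phase are poor for $i$.
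3. *Repair phase.* Greedily partition the unsettled pairs into $2B$ matchings, some possibly empty. For each matching, run $2h$ climbing rounds with two changes.
   - For each pair $(i,j)$ in the matching, $j$ accepts an item only if it beats her threshold and is also poor for $i$. We call $i$ the *watcher* and $j$ the *target*.
   - The queue lists the watchers, then the targets, then the remaining agents in random order.
4. *Final phase.* Run climbing rounds forever.

If some agent finds no probe, or the partition fails, the algorithm continues arbitrarily. We analyze the first three phases in turn.

**Lemma 7.** *With high probability, every agent obtains a probe with deficit in $[\gamma,6\gamma]$.*

*Proof.* Call a test *accurate* if $\hat x$ is within $\gamma$ of the candidate's deficit. By Hoeffding's inequality, all tests are accurate except with probability $2n(k_0+1)e^{-2n\gamma^2}=o(1)$. While the tests are accurate, any probe lies in $[\gamma,6\gamma]$, left endpoints lie below $3\gamma$, and right endpoints lie above $4\gamma$.

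Fix an agent. We bound the probability that her tests are all accurate and yet she finds no probe. As long as her tests are accurate, her bracket has length at least $\gamma$. By Lemma 3, the probability that she is forced twice during this time is at most $(k_0+1)^2(2/(n\gamma))^2=n^{-2+o(1)}$.

Otherwise, she has at least $k=k_0$ candidates, and each of the first $k$ replaces an endpoint. Fix which $u$ of them replace the left endpoint. These form an increasing sequence in $(0,3\gamma)$, and the other $k-u$ form a decreasing sequence in $(4\gamma,1)$.

Given the past, each candidate is uniform on the current bracket $(a,b)$. Its density is at most $1/\gamma$. At a point $x>4\gamma$ of the bracket, the density is also at most $4/x$, because $b-a\ge x-3\gamma\ge x/4$. Integrating these bounds over the two monotone sequences, the probability of the fixed pattern is at most

$$\frac{3^u}{u!}\cdot\frac{\big(4\ln(1/\gamma)\big)^{k-u}}{(k-u)!}\le\frac{(8L_3)^k}{k!}.$$

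There are $2^k$ patterns. Since $\ln k!=(2-o(1))L$ and $k\ln(16L_3)=o(L)$, their total probability is $n^{-2+o(1)}$. A union bound over the agents completes the proof. □

For the rest of this section, condition on any outcome of the search phase that satisfies Lemma 7.

**Lemma 8.** *With high probability, there are at most $n^{1-\varepsilon/4}$ unsettled pairs, and every agent belongs to fewer than $B$ of them.*

*Proof.* Fix $b$ distinct ordered pairs. If all are unsettled, then for each pair $(i,j)$ there are $r_1-h$ rounds in which $j$'s item is not poor for $i$. These sets of rounds can be chosen in at most $2^{br_1}$ ways.

Fix one choice and expose the items in order, revealing each item's recipient before its deficits. The requirements on a given item concern distinct agents. By Lemma 5(a), they hold independently, each with conditional probability at most $6\gamma$. Since $\ln(1/(6\gamma))=(1-o(1))L_3$, all $b$ pairs are unsettled with probability at most

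$$\big(2^{r_1}(6\gamma)^{r_1-h}\big)^b\le n^{-(1+\varepsilon/3)b}.$$

The case $b=1$ and Markov's inequality give the first claim. Some agent belongs to $B$ unsettled pairs with probability at most $n(2n)^Bn^{-(1+\varepsilon/3)B}\le2^B/n$. □

When the conclusion of Lemma 8 holds, each unsettled pair shares an agent with fewer than $2B$ others, so the greedy partition succeeds. Moreover, each matching leaves at least $n/2$ agents unmatched.

**Lemma 9.** *If the conclusion of Lemma 8 holds, then every repair round satisfies conditions (i) and (ii) of Lemma 4 for every agent.*

*Proof.* Unmatched agents are covered by Lemma 3.

Only watchers stand ahead of a watcher, and their rules use only their own reports. The items offered to a watcher therefore have fresh uniform deficits for her, which gives (ii). At least $n/2$ agents start behind her, so she is forced with probability at most $(1-\theta)^{n/2}\le2/(n\theta)$.

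Now consider a target $j$ with watcher $i$. Because the pairs form a matching, the event that item $t$ reaches $j$ does not depend on $X_{j,t}$. It depends on $X_{i,t}$ only through the requirement that $i$ decline the item, if she is still in the queue. So, given that $t$ reaches $j$, the deficit $X_{j,t}$ is uniform and independent of $X_{i,t}$, and $t$ is poor for $i$ with probability at least $1-6\gamma\ge1/2$.

Thus $j$ accepts each offer with conditional probability at least $\theta/2$, and an accepted deficit is uniform on $[0,\theta]$. She is forced with probability at most $(1-\theta/2)^{n/2}\le4/(n\theta)$. □

*Proof of Theorem 2.* The first three phases take

$$r_0=2(k_0+1)+r_1+4Bh=(1+\varepsilon/2+o(1))\ell$$

rounds. So $T\ge(1+\varepsilon)n\ell$ implies $r=\lfloor T/n\rfloor\ge r_0$.

Apply Lemma 4 to each agent from the start of the watch phase, stopping the process after that phase in the unlikely event that Lemma 8 fails. This is justified by Lemmas 3 and 9. Charge deficit 1 to each item of the search phase. Then, with high probability,

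$$Y_{ii}(r)\le11\Delta+r/\sqrt L\qquad\text{for all }i\text{ and all }r\ge r_0. \tag{4}$$

The right side is $o(r)$, which proves the welfare claim.

The same application of Lemma 4 shows that each agent is forced at most $6\Delta+r_0/\sqrt L<h$ times during the repair phase. For every unsettled pair $(i,j)$, agent $j$ therefore accepts at least $h$ items that are poor for $i$. Every other pair had $h$ such items after the watch phase. Hence

$$Y_{ij}(r)\ge h\gamma\ge L_3\Delta\qquad\text{for all }i\ne j\text{ and }r\ge r_0.$$

For $r\le8L$, the right side of (4) is $O(\Delta)$, so (2) holds.

For larger $r$, apply Lemma 5(b) to the final phase with $\mu=e$ and $y=3L$. With high probability, all $i\ne j$ and all $r>8L$ satisfy $Y_{ij}(r)\ge(r-r_0-3L)/e\ge r/(2e)$. Together with (4), this again gives (2). □

## 5. Bounded Memory

With one item of memory, an algorithm cannot equip everybody with a probe. Many agents only ever remember items that are much too bad or too good, and their envy cannot be detected in time.

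**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $1\le T\le(2-\varepsilon)n\ell$. In the model of Section 2, every algorithm with memory one is envy-free at time $T$ with probability $o(1)$. This holds even with knowledge of $T$ and $D_1,\dots,D_n$.*

As before, an agent's threshold is the deficit of her remembered item, or 1 if there is none. Call her *blind* if her threshold never lies in $(\eta/2,1/2]$ up to time $T$.

**Lemma 10.** *Under any algorithm with memory one, with high probability there are $n^{1-o(1)}$ slow agents, each of whom is blind or receives more than $3\ell$ items.*

*Proof.* Generate the deficits of agent $i$'s first $d$ items as in Lemma 6. For her later items, use two further sequences of uniform variables.

- If the item is stored and its cell is $[0,\theta]$, use the next unread entry $U'$ of $U'_{i,1},U'_{i,2},\dots$. This case includes an empty memory. The new threshold is $\theta U'$.
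- If the item is stored and its cell is $[\theta,1]$, use the next unread entry $U''$ of $U''_{i,1},U''_{i,2},\dots$. The new threshold is at least $U''$.

Items that are not stored use separate randomness.

Let $R=\lceil3\ell\rceil$ and $K=\lceil L_3\rceil$. Let $\mathcal E'_i$ be the event that $\mathcal E_i$ holds and that, for all $k\le R$,

$$U''_{i,k}\ge\frac34,\qquad U'_{i,k}\le\frac\eta2\ \text{ if }K\mid k,\qquad U'_{i,k}\ge1-\frac1{4K}\ \text{ if }K\nmid k.$$

These events are independent across agents, and

$$\Pr[\mathcal E'_i]\ge(4d)^{-d}\,(16K)^{-R}\,(\eta/2)^{R/K}=n^{-o(1)}.$$

Here we used $R\ln(16K)=o(L)$ and $(R/K)\ln(2/\eta)=O(\ell)=o(L)$. With high probability, $n^{1-o(1)}$ of the events occur.

Suppose that $\mathcal E'_i$ occurs, so that $i$ is slow, and that $i$ receives at most $3\ell$ items. Her threshold is at least $3/4$ until she receives her $(d+1)$st item. It is also at least $3/4$ after a step that uses $U''$ and after her memory is emptied. At any time, her threshold is therefore a number in $[3/4,1]$ multiplied by a block of consecutive entries of the sequence $U'_i$.

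If the block contains an index divisible by $K$, the threshold is at most $\eta/2$. Otherwise, the block has fewer than $K$ entries, and the threshold is at least $\frac34\big(1-\frac1{4K}\big)^{K}\ge\frac9{16}$. Thus $i$ is blind. □

*Proof of Theorem 3.* Call a pair $(i,j)$ of distinct agents *open* if, for every $t\in A_j$, the left endpoint of the cell $I_{i,t}$ is at most $\zeta$. Let $s=\lceil n^{1-\varepsilon/8}\rceil$. Let $\mathcal F$ be the event that there are $s$ slow and blind agents such that

- they have a common bundle size $k\in[1,(2-\varepsilon/2)\ell]$, and
- at least $s^2\zeta^k/4$ ordered pairs among them are open.

The event $\mathcal F$ is determined by the transcript.

We first show that envy-freeness without $\mathcal F$ has probability $o(1)$. Suppose that all values are positive, the conclusions of Lemmas 1 and 10 hold, and the allocation is envy-free. By Lemma 2, all bundle sizes lie in $[1,(2-\varepsilon/2)\ell]$. Hence $n^{1-o(1)}$ agents are slow and blind, and some $s$ of them share a bundle size $k$. Apply Lemma 1(b) with $z=\zeta$ to these agents and their bundles. If $i$ $\zeta$-admires $A_j$, then $(i,j)$ is open. So $\mathcal F$ holds.

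Now condition on any transcript in $\mathcal F$, and fix $s$ agents that witness it. Consider an open pair $(i,j)$ among them and an item $t\in A_j$. The cell $I_{i,t}$ is $[0,\theta]$ or $[\theta,1]$, where $\theta$ is $i$'s threshold when $t$ arrived. In the second case $\theta\le\zeta<1/2$, so blindness gives $\theta\le\eta/2$. In both cases, (T2) gives $X_{i,t}\le\eta$ with conditional probability at least $\eta/2$.

Thus $i$ $\eta$-admires $A_j$ with conditional probability at least $(\eta/2)^k$. Different pairs involve different deficits, so by (T2) these events are conditionally independent. By Lemma 6(b), each of them causes envy. The conditional probability of envy-freeness is therefore at most $\exp(-s^2(\zeta\eta/2)^k/4)$. This tends to zero, because

$$s^2(\zeta\eta/2)^k\ge n^{2-\varepsilon/4}\cdot n^{-o(1)}\cdot n^{-(2-\varepsilon/2)}=n^{\varepsilon/4-o(1)}.\qquad\square$$

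Climbing rounds alone match this bound.

**Algorithm 2 (Climbing).** At the start of each round, put the agents in a uniformly random queue. Give each arriving item to the first agent in the queue whose memory is empty or who prefers the item to her remembered one, and store it in her memory. If there is no such agent, give the item to the last agent in the queue and empty her memory. Remove the recipient from the queue.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. In the model of Section 2, Algorithm 2 uses memory one. With high probability, simultaneously for all $T\ge(2+\varepsilon)n\ell$, it is envy-free and has welfare $(1-o(1))T$.*

*Proof.* Apply Lemma 4 to every agent. Apply Lemma 5(b) to every ordered pair, with $\mu=L_2/L_3$ and $y=(2+\varepsilon/2)L$. All the conclusions hold with probability at least $1-n^{-1}-n^{-\varepsilon/2}$.

Let $r=\lfloor T/n\rfloor\ge(2+\varepsilon)\ell-1$. Since $\Delta=\ell L_3/L_2$,

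$$1+Y_{ii}(r)\le1+6\Delta+r/\sqrt L=O(rL_3/L_2).$$

This proves the welfare claim. Next, $\ln\mu=(1-o(1))L_3$ and $y\le\big(\frac{2+\varepsilon/2}{2+\varepsilon}+o(1)\big)rL_3$. So for $i\ne j$,

$$Y_{ij}(r)\ge\frac{r\ln\mu-y}{\mu}=\Omega(rL_3^2/L_2).$$

Both estimates are uniform in $r$. As $L_3\to\infty$, condition (2) holds. □

The welfare guarantee is consistent with the $0.999$ upper bound of Benadè et al. (2025) for memory one. For large $n$, their hard distribution varies with $n$ and has gaps in its support, so it falls outside our assumptions.

## 6. Comparisons with Items Held by Others

Theorems 1 and 3 rely on slow agents, who exist because a reference item must be received before it can be used. Without this requirement, the threshold has a smaller order.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Modify the model of Section 2 so that any agent may store the current item, whether or not she receives it. There is an algorithm with memory one that, with high probability, is envy-free and has welfare $(1-o(1))T$ simultaneously for all $T\ge(2+\varepsilon)n\ln n/\ln\ln n$.*

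*Proof.* Allocate the first round in a fixed order, and divide it into $\lfloor\sqrt n\rfloor$ blocks of at least $\lfloor\sqrt n\rfloor$ items. An agent who has no permanent reference stores the first item of a block and compares the rest of the block with it. If the fraction that she prefers lies in $[2/L,5/L]$, she keeps it permanently.

By Hoeffding's inequality, with high probability all these fractions are within $1/L$ of the true deficits. Except with probability $n(1-1/L)^{\lfloor\sqrt n\rfloor}$, every agent has a block whose first item has deficit in $[3/L,4/L]$. So, with high probability, all agents obtain permanent thresholds in $[1/L,6/L]$.

From then on, run queue rounds with these fixed thresholds. Let $N_r$ count an agent's forced items in $r$ such rounds. By Lemma 3, she is forced with probability at most $2L/n$ per round. Hence $n^{N_r/2}e^{-2Lr/\sqrt n}$ is a supermartingale. By Ville's inequality and a union bound, with high probability $N_r\le4+4r/\sqrt n$ for all agents and all $r$. For $r\ge(2+\varepsilon)\Delta-1$, it follows that

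$$1+Y_{ii}(r)\le6+7r/L=O(rL_2/L).$$

Apply Lemma 5(b) with $\mu=\Delta$ and $y=(2+\varepsilon/2)L$. With high probability, for all $i\ne j$ and all such $r$,

$$Y_{ij}(r)\ge\frac{(r-1)\ln\Delta-y}{\Delta}=\Omega(rL_2^2/L).$$

Condition (2) and the welfare claim follow. □

For a guarantee that covers all later times, this order is optimal even offline. Indeed, Theorem 4.1 of Manurangsi and Suksompong (2020) implies the following for uniform values. There is a constant $c>0$ such that, for each positive integer $r\le c\ln n/\ln\ln n$, with high probability no envy-free allocation of $\lfloor(r+1/2)n\rfloor$ items exists.

## 7. Conclusion

For independent values with densities bounded above and below on an interval, comparisons with one's own items produce envy-freeness after asymptotically $n\ln n/\ln\ln\ln n$ items, and no sooner. A memory of one item doubles this number. Neither leading constant depends on the distributions, and neither changes if near-optimal welfare is also required. The error terms vanish very slowly, so these thresholds should not be read as numerical predictions for small markets.

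Two questions remain. With a memory of two items, our results place the leading constant between 1 and 2. Algorithm 1 needs its third slot only while searching for a probe, and we do not know whether that slot can be saved. It is also open how the threshold changes in the common-noise model of Benadè et al. (2025), where the agents' values for an item are correlated.
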